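# One Policy for Every Swarm: Near-Optimal Cardinality-Invariant Control of Parabolic PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared policy for multi-agent PDE control should keep working when the swarm changes, even though no agent knows the swarm. We prove that one explicit policy does so at nearly optimal cost. Each agent uses only its own actuator, the current field and the elapsed time. For every linear equation with a self-adjoint dissipative generator, the stabilization cost is at most **3/2 times the centralized optimum**, whatever the number, placement and shape of the actuators, the initial state and the horizon. Universal factors also hold for tracking and under saturation. For nonlinear equations, including Kuramoto–Sivashinsky and the two- and three-dimensional Navier–Stokes equations, the same formula stabilizes large data once the swarm is strong enough. Its cost is then within $3/2+o(1)$ of the global optimum, even with a strictly local field of view. On the infinite horizon a retuned linear version attains the ratio $1.263$, and no linear memoryless policy can guarantee $1.253$. Finally, we show that time-invariant memoryless policies have unbounded ratio, and we disprove the self-normalization conjecture of Zanotta et al.

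## 1. Introduction

Zanotta et al. [1] introduced CINOC, in which all agents acting on a PDE evaluate one shared neural operator. They found that a policy trained on one swarm often works on a much larger one, and called this cardinality invariance. Their theorem concerns policy gradients for linear dissipative equations in which the total forcing is divided by the number $M$ of agents. Deployed agents do not know $M$, so their forces simply add. For that case, [1] conjectures that optimization produces inputs of size $O(1/M)$. Nonlinear equations are left open.

The underlying question is whether **any single policy can perform well for all swarms**. We measure performance against a central planner who knows the whole swarm. This is a demanding benchmark: even for the heat equation, an agent's optimal gain depends on every other agent through a Riccati equation.

The answer is yes, provided the policy can read a clock. Let $A$ be the dissipative operator of the PDE, $z$ the tracking error, $b_i$ the actuator of agent $i$, and $\lambda$ the effort weight. The policy is

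$$
u_i(t)=-\lambda^{-1}\big\langle b_i,\;(t^{-1}+A)^{-1}z(t)\big\rangle . \tag{1}
$$

**Contributions:**

**(1) A universal guarantee.** For linear equations, (1) is within a factor $3/2$ of the centralized optimum for every swarm. The factor is $4$ for tracking and $48$ under amplitude limits (Theorem 5.1).

**(2) Nonlinear PDEs and local observation.** The first two bounds persist, up to a vanishing error, for semilinear parabolic equations with large data (Theorem 5.2).

**(3) The best constant, to within one percent.** The best infinite-horizon ratio of a linear memoryless policy lies between $1.253$ and $1.263$ (Theorem 5.3).

**(4) The role of the clock.** Time-invariant memoryless policies have unbounded ratio, and the self-normalization conjecture is false (Theorem 5.4).

## 2. Related Work

**Shared Policies for PDE Control:** Transfer across populations and domain sizes is demonstrated empirically in [1, 2]. These works do not bound the transferred cost by the optimal cost for the new swarm.

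**Explicit Feedback for Symmetric Systems:** The closest formula to (1) is due to Lidström and Rantzer [3]; see also [4]. For symmetric $A>0$ and $\lambda=1$, they prove that $u=-B^*A^{-1}z$ is $H_\infty$-optimal. This is the limit of (1) as $t\to\infty$. It is optimal against the worst disturbance, but its ratio to the optimum for a given initial state is unbounded, by Theorem 5.4. Resolvents with a fixed parameter occur in instantaneous control [5]. Gains that evolve forward in time occur in forward Riccati control [6], which uses the whole input matrix.

**Competitive Control with Limited Information:** Competitive ratios for controllers designed from partial models were introduced in [7] and developed in [8]. The plants there are fully actuated, and the bounds diverge as the least singular value of the input matrix tends to zero. Adaptive controllers attain ratio one for long-run average cost [9], a criterion that ignores transients. Carruth [10] obtains a bounded ratio for a noisy scalar system with unknown input gain, using test epochs of increasing strength. Our systems are deterministic, but they are infinite-dimensional and arbitrarily underactuated, and (1) estimates nothing.

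**Stabilization with Finitely Many Actuators:** Explicit feedbacks stabilize many nonlinear parabolic equations when there are enough actuators [11, 12]. Our parameter $\Lambda$ is analogous to the Poincaré-type constants used there. Near-optimal feedbacks for three-dimensional Navier–Stokes flow are known near an equilibrium, for a known input operator [13].

We know of no earlier result giving a bounded ratio uniformly over all actuator configurations, with agents who do not know the configuration.

## 3. Problem Formulation

Let $H$ be a real Hilbert space with norm $|\cdot|$, and let $A\ge0$ be self-adjoint. A *swarm* is any finite list $b_1,\dots,b_M\in H$. The error $z$, the state minus the target, satisfies

$$
\dot z+Az=N(t,z)+f+\sum_{i=1}^M b_iu_i,\qquad z(0)=z_0. \tag{2}
$$

Here $N(t,0)=0$. The constant $f\in H$ is the residual of the target, and it vanishes when the target solves the uncontrolled equation. Solutions belong to $C([0,T];H)$ and satisfy (2) in $D(A)^*$.

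We use the continuous-time form of the tracking loss in Section 4 of [1]:

$$
\mathcal J_T=\int_0^T\Big(|z|^2+\lambda\sum_{i=1}^M u_i^2\Big)dt,\qquad \lambda>0 .
$$

The *centralized optimum* $\mathcal J_T^*$ is the infimum over all square-integrable controls for which a solution exists. In particular, it is a lower bound for the cost of any policy retrained on the given swarm.

The *authority* $\Lambda\ge0$ of a swarm is defined by

$$
\Lambda^2=\inf_{v\in D(A),\,|v|=1}\Big(|Av|^2+\lambda^{-1}\sum_i\langle b_i,v\rangle^2\Big).
$$

Adding agents never decreases $\Lambda$.

A sequence of swarms is *covering* if $b_i=b(\xi_i^M)$, where $b:\Xi\to H$ is continuous on a compact metric space, $b(\Xi)$ has dense span, and $\mu_M=M^{-1}\sum_i\delta_{\xi_i^M}$ converges weakly to a measure $\mu$ with support $\Xi$. If $A$ has compact resolvent, then $\Lambda\to\infty$ along every covering sequence (Lemma A.1).

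## 4. Methodology

**The policy.** Formula (1) has the branch–trunk form used in [1], with time as one extra input. The branch is $(t^{-1}+A)^{-1}z$, understood as $0$ at $t=0$, and the trunk is the agent's actuator.

**Intuition.** Take $H=\mathbb R$, $A=0$ and $b_i=\lambda=1$. The optimal individual gain is $M^{-1/2}$. Under (1) the gain is $t$, and $z(t)=e^{-Mt^2/2}z_0$. The error is therefore removed at times of order $M^{-1/2}$, when the gain has the right size for that swarm. The theorems show that this mechanism survives when infinitely many modes are coupled by arbitrary actuators.

**Local observation.** We also consider

$$
u_i(t)=-\lambda^{-1}\big\langle b_i,\;(t^{-1}+A+V(t))^{-1}z(t)\big\rangle, \tag{3}
$$

with a bounded correction $V(t)$. For the periodic equations of Section 6 and any $R>0$, Lemma A.2 constructs a $V$ such that agent $i$ reads the field only within distance $R$ of the support of its actuator. This $V$ is independent of the swarm.

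## 5. Theoretical Analysis

Complete proofs are in Appendices A and B.

### 5.1 Near-Optimality for Every Swarm

**Theorem 5.1 (Universal Ratio).** *Let $N=0$. For every swarm, every $z_0\in H$ and every $T\in(0,\infty]$, policy (1) has the following properties.*

*(a) If $f=0$, then $\mathcal J_T\le\frac32\,\mathcal J_T^*$.*

*(b) For every $f\in H$, $\mathcal J_T\le4\,\mathcal J_T^*$.*

*(c) If $f=0$ and the controls must satisfy $|u_i|\le m_i$, then (1) clipped to $[-m_i,m_i]$ costs at most $48$ times the constrained optimum.*

*Proof sketch.* Put $q=(1+tA)^{-1}z$ and $Z=\int_0^T\langle z,q\rangle\,dt$.

**Upper Bound:** An energy identity gives $\mathcal J_T\le\frac32Z$.

**Lower Bound:** The closed loop supplies its own approximate costate, $w(t)=\int_t^Tq$. Testing any competitor against $w$ gives $Z\le\mathcal J_T^*$. ∎

**Significance:** In case (a), communication, knowledge of the swarm and unlimited retraining together save at most one third of the cost. The bound holds instance by instance, so it also holds in expectation over any distribution of instances.

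### 5.2 Nonlinear Equations and Local Observation

Fix $\theta\in[\frac12,1)$ and $K\ge1$, and assume:

**(H1) Nonlinearity:** $A\ge1$. The map $A^{-\theta}N:[0,\infty)\times H\to H$ is continuous, is Lipschitz in $z$ on bounded sets, and satisfies $|A^{-\theta}N(t,z)|\le K(1+|z|)|z|$.

**(H2) Observation:** $V(t)$ is self-adjoint, commutes with $A$, and is $C^1$ in operator norm for $t>0$. Moreover $0\le V\le K$ and $(1+t)\|\dot V(t)\|\le K$. The choice $V=0$ is allowed.

**Theorem 5.2 (Nonlinear Near-Optimality).** *There are $\eta_0,C>0$, depending only on $\theta$, with the following property. Assume (H1) and (H2). Put $S=|z_0|+T^{1-\theta}|f|$; when $f=0$, put $S=|z_0|$ and allow $T=\infty$. For every swarm with*

$$
\eta:=K(1+S)\Lambda^{\theta-1}\le\eta_0,
$$

*policy (3) produces a unique solution on the whole horizon, and*

$$
|z(t)|\le C\big(e^{-\Lambda t/24}|z_0|+\Lambda^{\theta-1}|f|\big),\qquad 
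\mathcal J_T\le(\rho+C\eta)\,\mathcal J_T^* .
$$

*Here $\rho=3/2$ if $f=0$, and $\rho=4$ in general.*

*Proof sketch.* **Uniform Smoothing:** The linear closed loop satisfies parabolic smoothing estimates whose constants do not depend on the swarm.

**Global Comparison:** These estimates make $A^\theta w$ uniformly small. The nonlinear term of any competitor, tested against $w$, is then a small fraction of the costs being compared. ∎

**Significance:** The policy does not use $N$, yet it competes with the global optimum of a nonconvex problem. Once a swarm meets the threshold, so does every swarm obtained by adding any number of agents anywhere.

### 5.3 The Best Constant

**Theorem 5.3 (Nearly Sharp Ratio).** *Let $N=0$, $f=0$ and $T=\infty$.*

*(a) Replace $t^{-1}$ in (1) by $2/(\pi t)$. Then for every $A\ge0$, every swarm and every $z_0$,*

$$
\mathcal J_\infty\le\frac{4+\pi}{4\sqrt2}\,\mathcal J_\infty^*,\qquad \frac{4+\pi}{4\sqrt2}=1.2624\ldots
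$$

*(b) Let $H=\mathbb R$, $A=0$ and $b_i=\lambda=z_0=1$. Every policy $u_i=-k(t)z$ with $k\in L^2_{\rm loc}[0,\infty)$ satisfies*

$$
\sup_M \mathcal J_\infty/\mathcal J_\infty^*\ge\sqrt{\pi/2}=1.2533\ldots
$$

### 5.4 Time-Invariant Policies and Self-Normalization

The conjecture in [1, Section 5.2 and Appendix B.2] concerns the optimal policy for $M$ agents. It asserts that $u_i=O(1/M)$, that the total forcing is bounded in $L^2(0,T;H)$, and that the total effort is $O(1/M)$.

**Theorem 5.4 (Failure without a Clock).** *Let $N=0$ and $T<\infty$, let $A$ have compact resolvent, and consider a covering sequence of swarms.*

*(a) The policies $u_i=-M^{-1/2}\tanh\langle b_i,z\rangle$ have cost tending to $0$.*

*(b) If $z_0\ne0$, any controls with cost tending to $0$ satisfy*

$$
\Big\|\sum_i b_iu_i\Big\|_{L^2(0,T;H)}\to\infty,\qquad M\int_0^T\sum_iu_i^2\,dt\to\infty .
$$

*(c) Fix a continuous $G:H\times\Xi\to\mathbb R$ that is locally Lipschitz in $z$. For an open dense set of $z_0$, the policy $u_i=G(z,\xi_i)$ has $\mathcal J_T/\mathcal J_T^*\to\infty$. Blow-up counts as infinite cost.*

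**Significance:** By (a) and (b), all three assertions of the conjecture fail for every policy class containing the one-neuron policies in (a). They also fail for the unrestricted optimum. Extra agents make control cheap in the classical sense [14], and an optimizer responds by removing the initial error faster.

**Remark (Holding a Target).** The conjectured scaling does hold, in mean square, when the swarm only has to hold a representable target. Suppose $z_0=0$ and $f=\int b\psi\,d\mu$ with $\psi\in L^2(\mu)$, and draw the positions independently from $\mu$. The control $u_i=-\psi(\xi_i)/M$ leaves a residual forcing of mean square $O(1/M)$, so $\mathbb E\mathcal J_T^*=O(1/M)$. By Theorem 5.1(b), the fixed policy (1) has expected effort $O(1/M)$. This is consistent with the measurements in [1], which discard the initial transient.

## 6. Benchmark Equations and Discussion

Work on a torus, with either a smooth static target or an uncontrolled reference trajectory that is bounded together with its derivatives. After the target is subtracted, $N$ consists of lower-order linear terms and one quadratic term. The embeddings below verify (H1); $\mathbf v$ denotes velocity.

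| Equation | $H$ | $A$ | Quadratic term | $\theta$ |
|---|---|---|---|---|
| Fisher–KPP, $d\le3$ | $L^2$ | $1-\nu\Delta$ | $z^2\in L^1\subset H^{-7/4}$ | $7/8$ |
| Kuramoto–Sivashinsky, 1D | $L^2$ | $1+\partial_x^4$ | $\partial_x(z^2)\in H^{-2}$ | $1/2$ |
| Kuramoto–Sivashinsky, 2D | $H^1$ | $1+\Delta^2$ | $\lvert\nabla z\rvert^2\in L^1\subset H^{-2}$ | $3/4$ |
| Navier–Stokes, 2D vorticity | $L^2$ | $1-\nu\Delta$ | $\operatorname{div}(\mathbf vz)$, with $\mathbf vz\in L^{4/3}\subset H^{-1/2}$ | $3/4$ |
| Navier–Stokes, 3D velocity | solenoidal, mean-free $H^1$ | $1-\nu\Delta$ | $\mathbf v\cdot\nabla\mathbf v\in L^{3/2}\subset H^{-1/2}$ | $3/4$ |

The cost and the policy use the inner product of $H$. In both Navier–Stokes rows, the state cost is the enstrophy of the error.

Gaussian actuators, periodized on the torus, have dense span as soon as their centers fill an open set. Indeed, the Gaussian convolution of a vector orthogonal to all of them is analytic and vanishes on that set, so the vector is zero. Compactly supported kernels with no vanishing Fourier coefficient have dense span when their centers fill the torus. For three-dimensional flow one uses three force directions and projects onto $H$.

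For each of these equations and each bounded set of data, one fixed policy is therefore near-optimal for all sufficiently large swarms in any covering sequence.

## 7. Conclusion

Cardinality invariance is compatible with near-optimality. An agent can use the elapsed time in place of all knowledge of the other agents, at a small constant loss.

The results have limits. They assume fixed actuators, a common starting time, exact continuous-time observation, and an effort weight independent of $M$. They do not cover the mobile agents or the per-capita effort penalty used in some experiments of [1], and they give no cost ratio under persistent noise. The nonlinear threshold may require very many agents when the actuators are wide. The lower bound in Theorem 5.3 concerns linear memoryless policies only.

## Appendix A. Mathematical Preliminaries

### A.1 Notation and Test Functions

Replacing $(b_i,u_i)$ by $(\lambda^{-1/2}b_i,\lambda^{1/2}u_i)$, we take $\lambda=1$. Write $Bu=\sum_ib_iu_i$ and

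$$
a(v)=|A^{1/2}v|^2,\qquad r(v)=|Av|^2+|B^*v|^2\ge\Lambda^2|v|^2 .
$$

The same letters denote the associated bilinear forms. Unmarked integrals run over $(0,T)$, and $P_n$ is the spectral projection of $A$ onto $[0,n]$.

A *test function* is an element $v$ of $H^1(0,T;H)\cap L^2(0,T;D(A))$. Let $\bar z\in C([0,T];H)$ solve $\dot{\bar z}+A\bar z=B\bar u+\bar g$, with $\bar z(0)=z_0$ and $\bar g\in L^2(0,T;D(A)^*)$. Let $\bar J$ be its cost. The product rule holds for $\langle\bar z,v\rangle$, as one sees by applying $P_n$ and letting $n\to\infty$. Thus, if $v(T)=0$,

$$
\begin{aligned}
\langle z_0,v(0)\rangle+\int\langle\bar g,v\rangle
&=\int\big(\langle\bar z,Av-\dot v\rangle-\bar u\cdot B^*v\big)\\
&\le\sqrt{\bar J}\,\Big(\int|Av-\dot v|^2+|B^*v|^2\Big)^{1/2}.
\end{aligned}\tag{4}
$$

Since $\mathcal J_T^*\le\mathcal J_\infty^*$, it suffices to prove Theorems 5.1 and 5.2 for finite $T$.

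### A.2 Covering Swarms

**Lemma A.1.** *Let $A$ have compact resolvent, let the swarms be covering, and let $\gamma_M\to\infty$. Then*

$$
\inf_{|v|=1}\Big(a(v)+\gamma_M\int_\Xi\langle b,v\rangle^2d\mu_M\Big)\to\infty .
$$

*In particular, $\Lambda\to\infty$.*

*Proof.* Otherwise the expression is bounded along a subsequence of unit vectors $v_M$. By compactness we may assume $v_M\to v$ in $H$, with $|v|=1$. Then $\int_\Xi\langle b,v\rangle^2d\mu=0$. Hence $v\perp b(\Xi)$, a contradiction. For the last claim take $\gamma_M=M$ and use $a(v)\le1+|Av|^2$. ∎

### A.3 Localization

**Lemma A.2.** *Let $A$ be the Fourier multiplier $\alpha(k)=1+\nu|k|^{2m}$ on a torus, with $m\in\mathbb N$ and $\nu>0$. For every $R>0$ there is a $V$ satisfying (H2), for some $K$, such that $(t^{-1}+A+V(t))^{-1}$ is convolution with a distribution supported in the ball of radius $R$.*

*Proof.* Take a smooth, real, even cutoff supported in that ball and equal to $1$ near $0$. Let $\psi$ be its Fourier transform, normalized to have integral $1$. All higher moments of $\psi$ vanish. The symbol $\gamma_\sigma=\psi*(\sigma+\alpha)^{-1}$, with convolution on $\mathbb R^d$, has a kernel with the required support.

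Put $x=\sigma+\alpha(k)$. Derivatives in $k$ of order $4m$ of $x^{-j}$ are $O(x^{-j-2})$ for $j=1,2$. Also $x\le C(1+|y|)^{2m}(\sigma+\alpha(k-y))$. Taylor's formula under the convolution therefore gives, uniformly in $k$ and $\sigma\ge0$,

$$
\gamma_\sigma=x^{-1}+O(x^{-3}),\qquad \partial_\sigma\gamma_\sigma=-x^{-2}+O(x^{-4}).
$$

For $\sigma\ge\sigma_0$, with $\sigma_0\ge1$ large, the function $\beta_\sigma=1/\gamma_\sigma-x$ thus satisfies $|\beta_\sigma|\le1$ and $|\partial_\sigma\beta_\sigma|\le C\sigma^{-2}$.

Set $\sigma=\sigma_0+1/t$, and let $V(t)$ have symbol $\sigma_0+\beta_\sigma$. Then $(t^{-1}+A+V)^{-1}$ has symbol $\gamma_\sigma$. Moreover $0\le V\le\sigma_0+1$ and $\|\dot V\|\le C(1+t)^{-2}$. ∎

## Appendix B. Full Theoretical Proofs

### B.1 Proof of Theorem 5.1

**Step 1: Two Test Functions.** We first allow a general forcing $g\in L^2(0,T;D(A)^*)$ in the closed loop. Let $J$ be the closed-loop cost, and put

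$$
q=(1+tA)^{-1}z,\qquad p=tq,\qquad w(t)=\int_t^Tq(s)\,ds .
$$

Then $u=-B^*p$, $z=q+Ap$ and $|Ap|\le|z|$. The function $w$ is a time-integrated test function of Oleinik's type [15].

Both $p$ and $w$ are test functions, because

$$
\dot p=(1+tA)^{-2}z+t(1+tA)^{-1}\dot z\in L^2(0,T;H),\qquad |Aw(t)|\le\log(T/t)\max|z| .
$$

Define

$$
Q=\int|q|^2,\quad Z=\int\langle z,q\rangle,\quad W=\int r(w),\quad Y=\int\big(|q+Aw|^2+|B^*w|^2\big).
$$

We have $Q\le Z\le\int|z|^2$. Since $2\int\langle q,Aw\rangle=a(w(0))$, we also have $Y\ge Q+W$.

**Step 2: Two Identities.** Differentiating, and using $\langle z,Ap\rangle=|z|^2-\langle z,q\rangle$,

$$
\frac d{dt}\langle z,p\rangle=|q|^2+2\langle\dot z,p\rangle
=|q|^2+2\langle z,q\rangle-2|z|^2-2|u|^2+2\langle g,p\rangle .
$$

The quantity $\langle z,p\rangle$ is nonnegative and vanishes at $t=0$. Hence

$$
J\le Z+\tfrac12Q+\int\langle g,p\rangle. \tag{5}
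$$

Next apply the equality in (4) to the closed loop, with $v=w$. Its right side is

$$
Z+\int\langle q,Aw\rangle+\int t\,r(q,w).
$$

Since $q=-\dot w$, integration by parts turns the last term into $W/2$. The boundary term at $0$ vanishes by the logarithmic bound of Step 1. Therefore

$$
2Z-Q+Y=2\langle z_0,w(0)\rangle+2\int\langle g,w\rangle. \tag{6}
$$

**Step 3: Stabilization.** Let $g=f$, and take any competitor, with cost $\bar J$. By (4), the right side of (6) is at most $2\sqrt{\bar JY}$. As $Q\le Z$,

$$
Z\le2\sqrt{\bar JY}-Y\le\bar J. \tag{7}
$$

If $f=0$, then (5) gives $J\le\frac32Z\le\frac32\bar J$. This proves (a).

**Step 4: Tracking.** Put $h=\int p=\int w$. We must bound $\int\langle f,p\rangle=\langle f,h\rangle$. By Cauchy–Schwarz, $|h|^2\le T^3Q/3$ and $r(h)\le TW$.

The test function $v_0(t)=6t(T-t)T^{-3}h$ vanishes at both endpoints and has integral $h$. Applying (4) to the competitor gives

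$$
\langle f,h\rangle\le\sqrt{\bar J}\Big(\frac{12}{T^3}|h|^2+\frac6{5T}r(h)\Big)^{1/2}\le\sqrt{\bar J}\,\big(4Q+\tfrac65W\big)^{1/2}.
$$

By (7),

$$
4Q+\tfrac65W\le\tfrac{14}5Z+\tfrac65Y\le\tfrac{28}5\sqrt{\bar JY}-\tfrac85Y\le\tfrac{49}{10}\bar J .
$$

Thus $\langle f,h\rangle\le\frac52\bar J$, and (5) proves (b).

**Step 5: Saturation.** We use an integral inequality in the spirit of [16]. Let $\phi$ denote clipping to $[-m,m]$, and let $\Phi(\omega)=\int_0^\omega\phi$. Then

$$
|\bar u\,\omega|\le\tfrac12\bar u^2+\Phi(\omega)\quad\text{whenever }|\bar u|\le m. \tag{8}
$$

We claim that for all real $y$ and $\omega$,

$$
\phi(y)\omega+\tfrac32y\phi(y)+\Phi(\omega)\ge\tfrac32y\phi(\omega). \tag{9}
$$

By symmetry take $\omega\ge0$.

- If $y\le0$, the left side is nonnegative by (8), and the right side is nonpositive.
- If $y\ge\omega$, use $\phi(y)\ge\phi(\omega)$.
- If $0<y<\omega$, concavity of $\phi$ on $[0,\infty)$ gives $\phi(y)\omega\ge y\phi(\omega)$ and $\Phi(\omega)\ge\frac12\omega\phi(\omega)\ge\frac12y\phi(\omega)$.

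Now put $y_i=\langle b_i,p\rangle$ and $\omega_i=\langle b_i,w\rangle$, so that $u_i=-\phi_i(y_i)$. Let $X=\sum_i\int y_i\phi_i(y_i)$, which is at least $\int|u|^2$. The computation behind (5) gives $\int|z|^2+X\le\frac32Z$. Hence $J\le\frac32Z$ and $X\le Z/2$.

Since $t\dot\omega_i=-y_i$, integration by parts gives $\int y_i\phi_i(\omega_i)=\int\Phi_i(\omega_i)$. Write $I=\sum_i\int\Phi_i(\omega_i)$. Integrating (9) yields $\sum_i\int\phi_i(y_i)\omega_i\ge\frac12I-\frac34Z$. Testing the closed loop with $w$ now gives

$$
\langle z_0,w(0)\rangle\ge\tfrac14Z+\tfrac12a(w(0))+\tfrac12\int|Aw|^2+\tfrac12I .
$$

Test a constrained competitor with $v(t)=w(2t)$, extended by zero for $t>T/2$. By (4), (8) and Young's inequality,

$$
\langle z_0,w(0)\rangle\le4\int|\bar z|^2+\tfrac1{16}\Big(2Q+a(w(0))+\tfrac12\int|Aw|^2\Big)+\tfrac12\int|\bar u|^2+\tfrac12I .
$$

Comparing the two bounds gives $Z/8\le4\bar J$. Hence $J\le48\bar J$. ∎

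### B.2 Proof of Theorem 5.2

Take $\eta_0\le1/10$, so that $K/\Lambda\le\eta\le1/10$. Constants $C$ depend only on $\theta$.

Put $A_t=A+V(t)$, and define $a_t,r_t$ using $A_t$ in place of $A$. By (H2), $a_t\ge a$ and $r_t\ge r$. Moreover,

$$
|\langle\dot Vv,v\rangle|\le\eta^2r_t(v),\qquad t|\langle\dot Vv,A_tv\rangle|\le\eta\, r_t(v),\qquad|t\dot Vv|^2\le\eta^2r_t(v). \tag{10}
$$

Equation (2) becomes $\dot z+A_tz=Bu+\tilde N(t,z)+f$, where $\tilde N=N+Vz$ satisfies the bound in (H1) with constant $2K$.

Let $U(t,s)$ be the propagator of $\dot z+A_tz=-BB^*(t^{-1}+A_t)^{-1}z$. Steps 1 and 2 prove that, for $0<s<t$,

$$
\begin{aligned}
|U(t,0)z_0|&\le4e^{-\Lambda t/8}|z_0|,\\
|U(t,s)g|&\le12\,(t/s)^{\theta-1/2}(t-s)^{-\theta}e^{-\Lambda(t-s)/12}\,|A^{-\theta}g| .
\end{aligned}\tag{11}
$$

In those two steps we may assume that $A$ is bounded. Indeed, restricting to $P_nH$ with actuators $P_nb_i$ does not decrease $\Lambda$, and the propagators converge strongly because $P_nB\to B$ in norm.

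**Step 1: Forward Estimates.** For the linear closed loop, $q=(1+tA_t)^{-1}z$ satisfies

$$
(1+tA_t)\dot q+\big(2A_t+t\dot V+tA_t^2+tBB^*\big)q=0 .
$$

Define the norm $\|z\|_t^2=\langle z,(1+tA_t)^{-1}z\rangle$, and put

$$
E=\|z\|_t^2=|q|^2+ta_t(q),\qquad L=2a_t(q)+tr_t(q).
$$

By (10),

$$
\dot E=-3a_t(q)-2tr_t(q)-t\langle\dot Vq,q\rangle\le-L .
$$

Since $E\le(\Lambda^{-2}+t\Lambda^{-1})r_t(q)$, we get $\dot E\le-\frac{\Lambda^2t}{1+\Lambda t}E$. Therefore

$$
E(t)\le\frac{1+\Lambda t}{1+\Lambda s}e^{-\Lambda(t-s)}E(s)\le2e^{-\Lambda(t-s)/2}E(s). \tag{12}
$$

Next,

$$
\dot L=-2\langle(1+tA_t)\dot q,\dot q\rangle-2\langle t\dot Vq,\dot q\rangle+r_t(q)+2\langle\dot Vq,q\rangle+2t\langle\dot Vq,A_tq\rangle .
$$

The first two terms sum to at most $\frac12|t\dot Vq|^2$. Thus (10) gives $\dot L\le2r_t(q)\le2L/t$, so $L/t^2$ is nonincreasing. It follows that $E(s)\ge\int_s^tL\ge(t-s)L(t)/3$, and hence

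$$
|z(t)|^2\le E(t)+tL(t)\le\frac{4t}{t-s}E(s). \tag{13}
$$

Using (12) on $[0,t/2]$ and (13) on $[t/2,t]$ gives the first bound in (11).

**Step 2: Adjoint Estimates.** The function $v(s)=U(t,s)^*v(t)$ satisfies

$$
(1+sA_s)\dot v=(A_s+sA_s^2+sBB^*)v .
$$

Put $E_*=|v|^2+sa_s(v)$ and $L_*=a_s(v)+sr_s(v)$. By (10),

$$
\begin{aligned}
\dot E_*&=2L_*+a_s(v)+s\langle\dot Vv,v\rangle\ge L_*,\\
\dot L_*&=2\langle(1+sA_s)\dot v,\dot v\rangle+r_s(v)+\langle\dot Vv,v\rangle+2s\langle\dot Vv,A_sv\rangle\ge0 .
\end{aligned}
$$

Thus $E_*(s)$ and $(t-s)L_*(s)$ are both at most $E_*(t)$. Consequently,

$$
a(v(s))\le\frac{2E_*(t)}t,\qquad|Av(s)|^2\le\frac{E_*(t)}{s(t-s)} .
$$

Now use the interpolation inequality $|A^\theta v|^2\le a(v)^{2-2\theta}|Av|^{4\theta-2}$. Since $E_*(t)^{1/2}$ is the norm dual to $\|\cdot\|_t$, we obtain

$$
\|U(t,s)g\|_t^2\le2t^{2\theta-2}\big(s(t-s)\big)^{1-2\theta}|A^{-\theta}g|^2. \tag{14}
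$$

Split $[s,t]$ into three intervals of length $\delta=(t-s)/3$, and apply (14), (12) and (13) in that order. As $s+\delta\ge t/3$,

$$
|U(t,s)g|^2\le\frac{4t}\delta\cdot2e^{-\Lambda\delta/2}\cdot2(t/3)^{2\theta-2}(s\delta)^{1-2\theta}|A^{-\theta}g|^2 .
$$

This is the second bound in (11).

**Step 3: The Nonlinear Closed Loop.** Since $\|A^\theta e^{-tA}\|\le t^{-\theta}$, the contraction principle gives a unique local solution. It continues as long as $|z|$ stays bounded. Duhamel's formula with $U$ applies to it, by approximating the forcing with its projections under $P_n$.

Put $m(t)=e^{-\Lambda t/24}|z_0|+\min(T,\Lambda^{-1})^{1-\theta}|f|$, so that $m\le S$. If $m=0$, then $z=0$ and there is nothing to prove. Splitting the integral at $t/2$ shows that

$$
\int_0^t(t/s)^{\theta-1/2}(t-s)^{-\theta}e^{-\Lambda(t-s)/24}\,ds\le C\min(t,\Lambda^{-1})^{1-\theta}.
$$

By (11), the contributions of $z_0$ and $f$ to $|z(t)|$ total at most $C_0m(t)$, for some $C_0=C_0(\theta)\ge1$.

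We also have $m(s)\le e^{\Lambda(t-s)/24}m(t)$. As long as $|z|\le2C_0m$, the contribution of $\tilde N$ is therefore at most

$$
CK(1+S)\Lambda^{\theta-1}m(t)=C\eta\,m(t).
$$

For small $\eta_0$ this is at most $C_0m(t)/2$. By continuity, $|z|\le2C_0m$ on all of $[0,T]$. This proves existence and the state bound.

**Step 4: Smallness of the Nonlinear Terms.** Define $q,p,w,Q,Z,W,Y,h,v_0$ as in B.1, using $A_t$ in place of $A$. Since $|A^\theta q|\le t^{-\theta}|z|$, Step 3 gives

$$
\sup_t|A^\theta v(t)|\le CS\Lambda^{\theta-1}\qquad\text{for }v\in\{p,w,v_0\}.
$$

Also $|A^\theta v|\le|v|^{1-\theta}|Av|^\theta\le\Lambda^{\theta-1}r(v)^{1/2}$. Hence, for these three test functions and **every** $\zeta\in C([0,T];H)$,

$$
\Big|\int\langle\tilde N(t,\zeta),v\rangle\Big|\le2K\int\big(|\zeta|+|\zeta|^2\big)|A^\theta v|\le C\eta\int\big(|\zeta|^2+r(v)\big). \tag{15}
$$

The same bound holds for $N$. We record that $\int r_t(p)\le J$, $\int r(w)\le W$ and $\int r(v_0)\le\frac65W$.

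**Step 5: Comparison of Costs.** It suffices to consider competitors with $\bar J\le J$. We repeat B.1 with $A_t$ in place of $A$. The time dependence of $A_t$ has three effects:

- The right side of (5) gains $-\frac12\int\langle\dot Vp,p\rangle$.
- The left side of (6) gains $2\int t\langle\dot Vw,A_tw\rangle$.
- We have $2\int\langle q,A_tw\rangle=a_0(w(0))+\int\langle\dot Vw,w\rangle$, so $Y\ge Q+(1-\eta)W$.

Bound these terms by (10), and bound the nonlinear terms of $z$ and $\bar z$ by (15). The result is

$$
J\le\tfrac32Z+\langle f,h\rangle+C\eta J,\qquad Z+Y\le2\sqrt{\bar JY}+C\eta(J+Y).
$$

For small $\eta_0$, the second inequality gives $Y\le CJ$. It then gives

$$
Z\le2\sqrt{\bar JY}-Y+C\eta J\le\bar J+C\eta J .
$$

As in Step 4 of B.1, it follows that $4Q+\frac65W\le\frac{49}{10}\bar J+C\eta J$. Testing the competitor's equation (2) with $v_0$, and using (15) for $N$, yields

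$$
\langle f,h\rangle\le\sqrt{\bar J}\,\big(4Q+\tfrac65W\big)^{1/2}+C\eta J\le\tfrac52\bar J+C\eta J .
$$

Therefore $(1-C\eta)J\le\rho\bar J$, with $\rho=3/2$ if $f=0$ and $\rho=4$ otherwise. Taking the infimum over competitors completes the proof. ∎

### B.3 Proof of Theorem 5.3

**Step 1: Reduction and Cost Identity.** Put $c=\pi/2$ and $\rho=(2+c)/(2\sqrt2)$.

We may assume that $A$ is bounded and $A\ge\varepsilon>0$. Indeed, replace $(A,B,z_0)$ by $(A+\varepsilon,P_nB,P_nz_0)$ on $P_nH$. This does not increase the optimum, since a competitor $(\bar z,\bar u)$ yields the competitor $e^{-\varepsilon t}(P_n\bar z,\bar u)$. The closed-loop cost on each finite horizon converges as $n\to\infty$ and $\varepsilon\to0$.

Let $q=(1+ctA)^{-1}z$ and $p=ctq$, so that $u=-B^*p$. Then

$$
\frac d{dt}\langle z,q\rangle=-(2+c)a(q)-2ct\,r(q)\le-2\varepsilon\langle z,q\rangle,
$$

so $q$ decays exponentially. Put $Q=\int|q|^2$ and $D=\int t\,a(q)$. Integrating $\frac d{dt}\langle z,p\rangle$ as in B.1 gives

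$$
J=(1+c/2)Q+cD=\sqrt2\rho\,Q+cD. \tag{16}
$$

**Step 2: A Better Costate.** Guided by the subordination formula linking Gaussians and exponentials, define

$$
w(t)=\int_0^\infty e^{-t^2/(\pi s^2)}q(s)\,ds,\qquad y(t)=\int_t^\infty\frac{s\,q(s)}{\sqrt{s^2+t^2}}\,ds .
$$

Both equal $\int q$ at $t=0$. They and their first derivatives are bounded and decay faster than every power of $t$. By (4),

$$
\mathcal J_\infty^*\ge2\langle z_0,w(0)\rangle-\int|\dot w|^2-\int r(w)-a(w(0)). \tag{17}
$$

Testing the closed loop with $y$ gives

$$
\langle z_0,w(0)\rangle=-\int\langle q,\dot y\rangle+c\int t\,r(q,y)+\int a(q,y-ct\dot y).
$$

Here $-\dot y=q/\sqrt2+\int_t^\infty st(s^2+t^2)^{-3/2}q(s)\,ds$. Symmetrize each double integral to $(0,\infty)^2$, and evaluate the Gaussian integrals arising from $w$. This gives

$$
\begin{aligned}
-2\int\langle q,\dot y\rangle&=\sqrt2Q+\iint\frac{st\,\langle q(s),q(t)\rangle}{(s^2+t^2)^{3/2}}=\sqrt2Q+\int|\dot w|^2,\\
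2c\int t\,r(q,y)&=c\iint\frac{st\;r(q(s),q(t))}{\sqrt{s^2+t^2}}=\int r(w),\\
2\int a(q,y-ct\dot y)&=\sqrt2cD+a(w(0))+\iint\kappa(x)\,a(q(s),q(t)),
\end{aligned}
$$

where $x=\min(s/t,t/s)$ and

$$
\kappa(x)=cx^2(1+x^2)^{-3/2}-\big(1-(1+x^2)^{-1/2}\big).
$$

With $\tau=\sqrt{1+x^2}\le\sqrt2$, the ratio of the two terms in $\kappa$ is $c(\tau+1)/\tau^2>1$. Hence $0\le\kappa\le cx^2(1+x^2)^{-3/2}$.

Using $2|a(q(s),q(t))|\le\frac sta(q(s))+\frac tsa(q(t))$, the last double integral has absolute value at most

$$
2D\int_0^1\kappa(x)\frac{dx}x\le(2-\sqrt2)\,cD .
$$

Thus (17) gives $\mathcal J^*_\infty\ge\sqrt2Q+(2\sqrt2-2)cD$. Since $\rho(2\sqrt2-2)>1$, comparison with (16) proves (a).

**Step 3: The Lower Bound.** In (b) the optimum is $M^{-1/2}$. With $x(t)=\int_0^tk$, the policy costs

$$
J_M=\int_0^\infty(1+Mk^2)e^{-2Mx}\,dt .
$$

Suppose $J_M\le\rho'M^{-1/2}$ for all $M$. Finiteness of $J_1$ forces $\sup x=\infty$.

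For $0<\varepsilon\le1/4$ and $j=0,1$, let $F_j(x)=\sum_{M\ge1}M^{j-1/2-\varepsilon}e^{-2Mx}$. Summing with weights $M^{-1/2-\varepsilon}$ gives

$$
\rho'\sum_{M\ge1}M^{-1-\varepsilon}\ge\int_0^\infty\big(F_0(x)+\dot x^2F_1(x)\big)dt\ge2\int_0^\infty\sqrt{F_0F_1}\,dx .
$$

By Riemann sums, $F_j(x)\sim\Gamma(j+\frac12-\varepsilon)(2x)^{\varepsilon-j-1/2}$ as $x\downarrow0$, uniformly in $\varepsilon$. Restrict the last integral to $(0,\delta)$ and multiply by $\varepsilon$. Letting $\varepsilon\to0$ and then $\delta\to0$ gives

$$
\rho'\ge\sqrt{\Gamma(\tfrac12)\Gamma(\tfrac32)}=\sqrt{\pi/2}.\qquad∎
$$

### B.4 Proof of Theorem 5.4

**Step 1: Vanishing Cost.** Under the policy in (a), with $y_i=\langle b_i,z\rangle$,

$$
\tfrac12\tfrac d{dt}|z|^2+a(z)+M^{-1/2}\sum_iy_i\tanh y_i=\langle f,z\rangle .
$$

Thus $|z|\le|z_0|+T|f|$, and $y_i\tanh y_i\ge c_1y_i^2$ with $c_1>0$ independent of $M$. Integration gives

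$$
\int\Big(a(z)+\sqrt M\int_\Xi\langle b,z\rangle^2d\mu_M\Big)\le C .
$$

By Lemma A.1, $\int|z|^2\to0$. The effort is at most $M^{-1}\sum_i\int y_i^2\le CM^{-1/2}$. This proves (a).

**Step 2: Unbounded Forcing.** Choose $v\in D(A)$ with $\langle z_0,v\rangle=1$. For $\tau<T$, use the test function $(1-t/\tau)_+v$ in (4):

$$
1\le C_\tau\|z\|_{L^2(0,T;H)}+\sqrt\tau\,|v|\,\|Bu\|_{L^2(0,T;H)}+\tau|f||v| .
$$

Let $M\to\infty$, and then $\tau\to0$. This shows that $\|Bu\|_{L^2(0,T;H)}\to\infty$. Since $|Bu|^2\le M\max_\Xi|b|^2\sum_iu_i^2$, part (b) follows.

**Step 3: A Fixed Policy.** By (a), $\mathcal J_T^*\to0$. It therefore suffices to show that $\liminf_M\mathcal J_T>0$. Let $O$ be the open set of $z$ with $G(z,\cdot)\not\equiv0$.

Suppose $z_0\in O$. There is a $\delta>0$ such that, on the ball $|z-z_0|\le\delta$, the function $G$ is bounded and $\sum_iG(z,\xi_i)^2\ge\delta M$ for all large $M$. While the solution stays in this ball,

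$$
|z(t)-z_0|\le|e^{-tA}z_0-z_0|+CMt .
$$

It thus stays there for a time at least $c_2/M$, with $c_2>0$ independent of $M$. During that time it spends effort at least $c_2\delta$.

Suppose instead that $z_0\ne0$ lies in the interior of $H\setminus O$. Then the solution is uncontrolled for a positive time independent of $M$, and it accumulates a fixed positive tracking cost.

These two cases cover an open dense subset of $H$. ∎
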